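# Hidden contacts in the simplest model of jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which obstacles hold the jammed perceptron in place, that is, which ones would raise the optimal margin if they were deleted. For $\alpha N$ Gaussian obstacles in dimension $N\to\infty$ we prove that there are two regimes. 1) For $\alpha<2$ they are the contacts, and a new obstacle moves the optimum by $O(N^{-1/2})$. 2) For every $\alpha>2$ there are, on average, order $N$ further such obstacles, which do not touch the optimum. The mean density of positive gaps is a Gaussian plus the contribution of these hidden contacts, so any singularity is due to them. In this regime, with probability bounded away from zero, a single new obstacle sends the optimum to a macroscopically different jammed state of the original system, at a cost $O(1/N)$ in margin. With probability arbitrarily close to one, any given number of macroscopically distinct configurations have margins within $O(1/N)$ of the optimum. The scale $1/N$ is sharp. No replica ansatz is used.

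---

***Introduction —*** Franz and Parisi [1] proposed Gardner's perceptron [2] as a model of a particle jammed among fixed obstacles. At negative margin the problem is not convex, and their replica solution is isostatic, with the singular gap and force laws of hard spheres. They also studied a random linear program that is isostatic but has regular laws. They concluded that the singularities go together with the fragmentation of the space of solutions, and noted that an interpretation of this link was missing.

The thermodynamic picture has since been developed [3] and in part proved. Montanari, Zhong and Zhou found the capacity at large negative margin [4]. The relation between the exponents has been derived from the scaling equations [5]. Recent preprints of OpenAI give the free energy and, at margin $-1$, the limiting gap and force laws with their exponents [6]. These results determine the optimal margin up to $o(1)$. A single obstacle acts on the scale $1/N$, which they do not resolve.

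On that scale, replica symmetry breaking predicts excitations that involve the whole system and cost only $O(1)$ in the extensive variable, here $N$ times the margin [7]. Theories of static avalanches assume such excitations [8]. The multiple-valley theorems for spin glasses [9] give distant configurations in a window $o(N)$. A window $O(1)$ is known for pure spherical models, where moments of the number of minima are sharp [10]. We know of no earlier proof at this scale for the perceptron.

The stability argument of [1], which follows Wyart [11], tests a jammed state by opening its contacts. Here we ask whether the contacts are the only obstacles that matter. They are not. Counting the others gives the missing interpretation, and proves that the predicted excitations exist throughout the non-convex phase.

***A toy picture —*** Put a ball in the largest hole left by some points. Deleting a point that touches the ball enlarges the hole. Deleting a point that does not touch it leaves this hole as it is, but may turn a hole elsewhere into the largest one. The second effect cannot occur in a convex problem. We will see that for the perceptron it is as common as the first, up to a constant factor, and that it dominates at large $\alpha$.

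***The perceptron —*** Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^N$. They play the role of $-\xi^\mu$ in [1], where the patterns are instead normalised to a sphere. The *height* of a unit vector $x$ is
$$U_M(x)=\max_{\mu\le M}g_\mu\cdot x ,$$
and its margin is $-U_M(x)$. A *jammed state* is a local minimum of $U_M$ on the unit sphere with positive height. The global minimiser $x_M$ is almost surely unique. We write
$$t_M=U_M(x_M),\qquad \kappa_M=-t_M,\qquad r_\mu=t_M-g_\mu\cdot x_M .$$
The $r_\mu$ are the gaps, and $S_M=\{\mu:r_\mu=0\}$ is the set of contacts.

Call an obstacle *essential* if deleting it strictly increases $\kappa_M$. An essential obstacle with a positive gap is a *hidden contact*.

Limits are taken as $N\to\infty$ with $M/N\to\alpha$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ depend only on $\alpha$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. The proofs of the three theorems are in the Supplementary material.

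***Hidden contacts —*** The obstacles that are not essential obey the replica symmetric formula exactly.

**Theorem 1.**

(a) *For all $M,N\ge2$ and every measurable $f\ge0$,*
$$\mathbb E\sum_{\mu\ \mathrm{not\ essential}}f(r_\mu)=M\,\mathbb E\int_0^\infty f(r)\,\varphi(r+\kappa_{M-1})\,dr. \tag{1}$$
*Almost surely every contact is essential, and the mean number of essential obstacles is $M\,\mathbb E\,\Phi(\kappa_{M-1})$.*

(b) *Let $\alpha>2$ and $\rho_N=\alpha\Phi(\mathbb E\kappa_M)-1$. Then $\liminf\rho_N>0$. There are exactly $N$ contacts w.h.p., and the mean number of hidden contacts is $\rho_NN+o(N)$.*

Part (a) is the sampling identity of Clarkson and of Gärtner and Welzl [12], applied to a non-convex problem. That inactive constraints can matter in such problems is known in scenario optimisation [13]. The content here is that their number is extensive for every $\alpha>2$.

With the normalisation of [1], and $\kappa=\mathbb E\kappa_M$, the mean gap law is asymptotically
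$$g(r)=\delta(r)+\alpha\,\varphi(r+\kappa)+g_{\rm hid}(r),\qquad \int g_{\rm hid}=\alpha\Phi(\kappa)-1 .$$
The replica symmetric theory gives the weight $\alpha\Phi(\kappa)$ to the contacts, which exceeds the isostatic value. This weight, at the true margin, is in fact the density of essential obstacles. By (1), the remaining obstacles have a bounded gap density at every $N$. Any divergence $r^{-\gamma}$ must therefore come entirely from hidden contacts. By [4], $\alpha\Phi(\kappa)$ grows like $\log|\kappa|$ at large $\alpha$, and hidden contacts then outnumber the real ones.

***Jumps —*** A hidden contact might block only a slightly different position of the particle. We show that it blocks a distant one.

**Theorem 2.** *Let $\alpha>2$.*

(a) *For each fixed $k$, $N(\kappa_M-\kappa_{M+k})$ is bounded in probability.*

(b) *Let $\mathcal H$ be the event that obstacle $M+1$ is a hidden contact among the first $M+1$. Then $\mathbb P(\mathcal H)=\rho_N/\alpha+o(1)$. On $\mathcal H$, the point $x_{M+1}$ is a jammed state of the first $M$ obstacles, and*
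$$\lim_{\delta\to0}\limsup_{N\to\infty}\mathbb P\Big(\mathcal H\cap\big\{|x_{M+1}-x_M|\le\delta\ \text{ or }\ |S_M\setminus S_{M+1}|\le\delta N\big\}\Big)=0 .$$

(c) *For each fixed $k\ge1$ and $0<\delta\le2$,*
$$\limsup_{N\to\infty}\mathbb P\big(|x_{M+k}-x_M|\le\delta\big)\le C\big(e^{-ck}+e^{-c/\delta^2}\big).$$

The mechanism is a count. If the particle moves only a little, a new obstacle that it violated ends up almost touching it, because a Gaussian field cannot overshoot by much on a small set. A fraction $\Phi(\kappa)>1/\alpha$ of the new obstacles are violated. But only about $N$ obstacles, a fraction $1/\alpha$, can almost touch any one point. The excess forces a jump.

***Excitations —*** Define the cost of leaving the $\delta$-neighbourhood of the optimum by
$$\Delta_M(\delta)=\min_{|x-x_M|\ge\delta}U_M(x)-t_M .$$
Let $\mathcal N_M(K,\delta)$ be the largest number of unit vectors at mutual distances at least $\delta$ with heights at most $t_M+K/N$.

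**Theorem 3.**

(a) *For all $M,N\ge2$, $K>0$ and $0<\delta\le2$, with a universal constant $C_0$,*
$$\mathbb P\big(N\Delta_M(\delta)\le K\big)\le4\pi\sqrt{\frac MN}\,\frac K{\delta^2},\qquad \mathbb E\sqrt{\log\mathcal N_M(K,\delta)}\le C_0\Big(\frac MN\Big)^{1/4}\frac{\sqrt K}{\delta}.$$

(b) *Let $\alpha>2$, $m\ge2$, $0<\varepsilon<1/2$ and $\delta=c/\sqrt{\log(m/\varepsilon)}$. There is $K=K(\alpha,m,\varepsilon)$ such that, for all large $N$, with probability at least $1-\varepsilon$,*
$$\mathcal N_M(K,\delta)\ge m\qquad\text{and}\qquad N\Delta_M(\delta)\le K .$$

Thus macroscopic excitations first appear at a cost of order exactly $1/N$. By Theorem 2(a,b), with probability bounded away from zero one of them is itself a jammed state.

***The convex variants —*** For $\alpha<2$ one has $t_M\le-c$ w.h.p. [14]. Force balance, Eq. (3) below, then gives for every unit vector $x$
$$U_M(x)\ge t_M\,x_M\cdot x=t_M+\tfrac12|t_M|\,|x-x_M|^2 . \tag{2}$$
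The derivation uses only the contacts, so there are no hidden contacts. Moreover $\Delta_M(\delta)\ge c\delta^2$. Our proof of Theorem 2(a) covers every $\alpha>0$, so (2) also gives $|x_{M+k}-x_M|=O(N^{-1/2})$ in probability.

The random linear program of [1] has no hidden contacts either, by convexity. The argument for (1) then makes its density of positive gaps Gaussian. It also equates the probability of violating a new constraint with the fraction of contacts, $1/\alpha$. This is the equation that appears in [1] as the marginal stability of the replica symmetric solution.

***Conclusions —*** The linear program and the non-convex perceptron have the same number of contacts per degree of freedom. They differ in the number of essential obstacles. The excess is the only possible source of a singular gap law, and it forces distant states within $O(1/N)$ of the optimum. This is a precise form of the link between singularities and fragmentation proposed in [1].

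Our results concern Gaussian obstacles and the global optimum, and they do not determine the exponents. We have not shown that deleting a typical real contact also causes a macroscopic jump. Nor have we shown that the configurations in Theorem 3(b) can be taken to be local optima with probability close to one.

---

## Supplementary material

***General position —*** The following facts hold almost surely for any obstacles with a joint density.

At a local minimum $x$ of height $s$, the first-order condition is force balance:
$$s\,x=\sum_\mu\lambda_\mu g_\mu,\qquad \lambda_\mu\ge0,\qquad \sum_\mu\lambda_\mu=1, \tag{3}$$
with $\lambda$ supported on the contacts of $x$.

Suppose $s>0$. A unit vector $v$ orthogonal to all the contacts would be orthogonal to $x$, by (3). Then $x\cos\theta+v\sin\theta$ would have height $s\cos\theta<s$ for small $\theta\neq0$. So the contacts span $\mathbb R^N$. No $N+1$ obstacles lie on a hyperplane, so there are exactly $N$ contacts.

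A jammed state is thus the normal of a hyperplane through $N$ obstacles, and its height is the distance from that hyperplane to the origin. These distances are all different. Hence there are finitely many jammed states, with distinct heights, and $x_M$ is unique if $t_M>0$. If $t_M<0$, uniqueness follows from (2). The case $t_M=0$ has probability zero.

Let $G$ be the $M\times N$ matrix with rows $g_\mu$. We use two standard estimates. First, Gordon's min-max inequality [15] gives w.h.p.
$$\min_{|x|=1}|(Gx)_+|\ge\sqrt{M/2}-\sqrt N-o(\sqrt N).$$
Consequently
$$t_M\ge c\quad\text{w.h.p., if }\alpha>2. \tag{4}$$
Second, for every $\alpha>0$, the robust null space property of Gaussian matrices [16, Chs. 6 and 9] gives w.h.p.
$$|\lambda|_2\le CN^{-1/2}\big(|G^T\lambda|_2+|\lambda|_1\big)\quad\text{for all }\lambda\in\mathbb R^M. \tag{5}$$

***Translating the obstacles —*** The next device is a version of statistical tilt symmetry [17]. Put $\bar g=M^{-1}\sum_{\mu\le M}g_\mu$, so that $\mathbb E|\bar g|\le\sqrt{N/M}$. For $\beta>0$ let
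$$p_\mu=g_\mu+(\beta-1)\bar g,\qquad \tau(\beta)=\min_x\max_{\mu\le M} p_\mu\cdot x=\min_x\big[U_M(x)+(\beta-1)\bar g\cdot x\big].$$
Denote the minimiser by $x(\beta)$. The function $\tau$ is concave and $|\bar g|$-Lipschitz, with supergradient $\bar g\cdot x(\beta)$, and $\tau(1)=t_M$.

The mean $\bar g$ is independent of the differences $g_\mu-\bar g$. So if $h$ is an independent centred Gaussian vector with covariance $(b^2/M)I$, then
$$\min_x\big[U_M(x)+h\cdot x\big]\ \overset{d}{=}\ \tau\big(\sqrt{1+b^2}\big),\qquad \mathbb Et_M-\mathbb E\tau\big(\sqrt{1+b^2}\big)\le\frac{b^2}2\sqrt{\frac NM}. \tag{6}$$

**Lemma 1.** *For fixed $\alpha,\beta>0$, $\operatorname{Var}\tau(\beta)\to0$.*

*Proof.* Let $\lambda$ be the weights in (3) for the obstacles $p_\mu$. By the envelope theorem, the gradient of $\tau(\beta)$ with respect to $g_\mu$ is almost everywhere $(\lambda_\mu+(\beta-1)/M)\,x(\beta)$. Also
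$$G^T\lambda=\tau(\beta)x(\beta)-(\beta-1)\bar g .$$
W.h.p. $|\bar g|\le C$ and $-|\bar g|\le t_M\le C\sqrt{\log N}$, the upper bound coming from any fixed $x$. So (5) gives $|\lambda|_2\to0$ in probability. Since $|\lambda|_2\le1$, the Gaussian Poincaré inequality completes the proof. ∎

*Proof of Theorem 3(a).* Take $h=(u/N)g$, where $u>0$ and $g$ is a fresh standard Gaussian vector. Let
$$\Gamma=N\Big(t_M+h\cdot x_M-\min_x[U_M(x)+h\cdot x]\Big)\ge0 .$$
By (6), $\mathbb E\Gamma\le\frac12u^2\sqrt{M/N}$. Every $z$ of height at most $t_M+K/N$ satisfies
$$\Gamma\ge u\,g\cdot(x_M-z)-K. \tag{7}$$

If one such $z$ has $|z-x_M|\ge\delta$, then $\Gamma\ge u(g\cdot(x_M-z))_+-K$, and so $\mathbb E[\Gamma\mid G]\ge u\delta/\sqrt{2\pi}-K$. The choice $u=2\sqrt{2\pi}K/\delta$ makes this equal to $K$, and gives the first bound.

Now maximise (7) over $z$ and take $u=\sqrt K(N/M)^{1/4}$. This shows
$$\mathbb E\max_z g\cdot(x_M-z)\le\tfrac32\sqrt K\,(M/N)^{1/4}.$$
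Conditionally on $G$, Sudakov's inequality [18] bounds $\delta\sqrt{\log\mathcal N_M(K,\delta)}$ by a universal multiple of the expected maximum. This gives the second bound. ∎

***Comparison with linear programming —*** For $\alpha>2$, define $t_*>0$ by $\alpha\Phi(-t_*)=1$.

**Lemma 2.** *If $\alpha>2$, there is $t_{**}<t_*$, depending only on $\alpha$, such that $t_M\le t_{**}$ w.h.p.*

*Proof.* Let $P=\{y:g_\mu\cdot y\le1\text{ for all }\mu\le M\}$. By (4), w.h.p. $P$ lies in a ball of radius $C$ about the origin. We work on this event. Let $w$ be a fresh standard Gaussian vector and let $y$ maximise $w\cdot y$ on $P$. The unit vector $y/|y|$ has height $s=1/|y|$.

We first bound $s$. Add the constraint $g_{M+1}$. The new linear program has exactly $N$ active constraints, so by exchangeability the new one is active with probability $1/\alpha+o(1)$. This requires $g_{M+1}\cdot y\ge1$. Therefore $\mathbb E\Phi(-s)\ge1/\alpha-o(1)$, and for each $\varepsilon>0$
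$$\liminf\mathbb P(s\le t_*+\varepsilon)>0. \tag{8}$$

We next bound $w\cdot y$, by a classical volume argument. W.h.p. all $|g_\mu|\le2\sqrt N$. Šidák's inequality [18] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $P$ has measure at least $3^{-M}$ under $N(0,I/N)$. The density of that law is at most $(N/2\pi)^{N/2}$, and the unit ball $B$ has volume at most $(2\pi e/N)^{N/2}$. Hence $\operatorname{vol}P\ge c^N\operatorname{vol}B$. Urysohn's inequality [18] gives
$$\mathbb E_w\max_{y\in P}w\cdot y\ge\mathbb E|w|\,\Big(\frac{\operatorname{vol}P}{\operatorname{vol}B}\Big)^{1/N}\ge c\sqrt N .$$
The maximum is $C$-Lipschitz in $w$. So w.h.p. $w\cdot y\ge c_1\sqrt M$ for some $c_1=c_1(\alpha)>0$.

Take $h=-bw/\sqrt M$ with $0<b<1/c_1$. Testing at $y/|y|$ gives w.h.p.
$$\min_x[U_M(x)+h\cdot x]\le s(1-bc_1).$$
The left side is concentrated, by (6) and Lemma 1. By (8), its mean is at most $(t_*+\varepsilon)(1-bc_1)+o(1)$. Letting $\varepsilon\to0$ and using (6) again,
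$$\limsup\mathbb Et_M\le t_*(1-bc_1)+\frac{b^2}{2\sqrt\alpha}.$$
For small $b$ this is less than $t_*$. Lemma 1 concludes the proof. ∎

***The cost of an obstacle —*** In this paragraph $\alpha>0$ is arbitrary. We have $t_M\ge-|\bar g|$, and $t_M$ increases with $M$. Lemma 2 therefore gives $T=T(\alpha)$ such that w.h.p. $|\tau(\beta)|\le T$ for all $\beta\in[1/2,1]$.

**Lemma 3.** *There is $c_2=c_2(\alpha)>0$ such that $\bar g\cdot x_M\le-c_2$ w.h.p.*

*Proof.* Fix $\beta\in[1/2,1]$ and put $\vartheta=\beta^{-2}-1$. In each coordinate, the precision matrix of $(p_1,\dots,p_M)$ is $I+\vartheta\mathbf 1\mathbf 1^T/M$. Given the other obstacles, $p_M$ is therefore Gaussian with covariance $\sigma^2I$ and mean $-\vartheta\sigma^2M^{-1}\sum_{\nu<M}p_\nu$, where $\sigma^2=(1+\vartheta/M)^{-1}$.

Let $x^-$ and $\tau^-$ be the optimum and its height for $p_1,\dots,p_{M-1}$. Put $X=p_M\cdot x^-$. Then $X=\eta+\sigma Z$, where $Z$ is standard normal and $\mathbb E|\eta|\le C\vartheta$.

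If $X\le\tau^-$, then $x(\beta)=x^-$. Otherwise $p_M\cdot x(\beta)\le\tau(\beta)\le X$. In both cases
$$p_M\cdot x(\beta)\le\min\{X,\tau(\beta)\}\le X-(X-T)_+\mathbf 1\{\tau(\beta)\le T\}.$$
The variable $X$ is bounded in $L^2$. Exchangeability gives, uniformly in $\beta$,
$$\beta\,\mathbb E[\bar g\cdot x(\beta)]=\mathbb E[p_M\cdot x(\beta)]\le2C\vartheta-\mathbb E(Z-T)_++o(1).$$
We can thus choose $\beta_0<1$ and $c_2>0$ so that $\mathbb E[\bar g\cdot x(\beta)]\le-2c_2$ on $[\beta_0,1]$ for large $N$. Integration gives
$$\mathbb E\tau(1)-\mathbb E\tau(\beta_0)\le-2c_2(1-\beta_0).$$
Testing $\tau(\beta_0)$ at $x_M$ gives $(1-\beta_0)\,\bar g\cdot x_M\le\tau(1)-\tau(\beta_0)$. Now apply Lemma 1. ∎

*Proof of Theorem 2(a), for every $\alpha>0$.* We use the new obstacles to translate the old ones. Fix $u>0$ and set
$$h=\frac uN\sum_{j=1}^kg_{M+j},\qquad g'_\mu=g_\mu+h\quad(\mu\le M).$$
Let $G'$ be the translated family, $\bar g'$ its mean and $x'$ its optimum.

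The law of $G'$ differs from that of $G$ only in the variance of the $N$ coordinates of its mean, which is multiplied by $1+O(1/N)$. The relative entropy is $O(1/N)$, so the total variation distance tends to zero. Lemma 3 gives w.h.p.
$$-C\le\bar g'\cdot x'\le-c_2 .$$

Given $G'$, each $g_{M+j}$ is Gaussian, with covariance at most $I$ and mean
$$\frac{u/N}{1/M+ku^2/N^2}\,\bar g'=(\alpha u+o(1))\,\bar g' .$$
Hence the numbers $g_{M+j}\cdot x'$ are bounded in probability. They are all at most $-T$, except with probability $k\Phi(T-c_2\alpha u)+o(1)$. When they are, and $t_M\ge-T$, the optimality of $x'$ gives
$$t_{M+k}\le U_{M+k}(x')=U_M(x')\le t_M+\frac uN\sum_{j=1}^kg_{M+j}\cdot(x_M-x').$$
The sum is bounded in probability, since $x_M$ is independent of the new obstacles. Taking $u$ large makes the exceptional probability as small as we wish. ∎

*Proof of Theorem 1.* By uniqueness of $x_{M-1}$, obstacle $M$ is not essential exactly when $g_M\cdot x_{M-1}\le t_{M-1}$. In that case $x_M=x_{M-1}$ and $r_M=t_{M-1}-g_M\cdot x_{M-1}$. The variable $g_M\cdot x_{M-1}$ is standard normal and independent of the first $M-1$ obstacles. Exchangeability gives (1), and the choices $f=\mathbf 1_{\{0\}}$ and $f=1$ give the rest of (a).

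For (b), (4) and general position give $N$ contacts w.h.p. Lemma 1 and Theorem 2(a) give $\mathbb E\Phi(\kappa_{M-1})=\Phi(\mathbb E\kappa_M)+o(1)$. Lemmas 1 and 2 give $\liminf\rho_N>0$. ∎

***Overshoot —*** For $r>0$ and $0<\delta\le2$ put
$$\psi(r,\delta)=\frac{12}{\delta}\exp\Big(-\frac{r^2}{128\,\delta^2}\Big).$$

**Lemma 4.** *Let $z_0,\dots,z_n$ be fixed unit vectors within distance $\delta$ of $z_0$, and let $g$ be standard Gaussian. The probability that there exist $s>0$ and $j\ge1$ with*
$$g\cdot z_i\ge s\ \text{ for all }i<j,\qquad g\cdot z_j<s-r$$
*is at most $\psi(r,\delta)$.*

*Proof.* We may assume $r\ge8\delta$, since otherwise $\psi>1$. Put
$$V_j=\max_{i\le j}g\cdot(z_0-z_i)\ge0,\qquad m_j=\mathbb EV_j .$$
Then $m_0=0$ and $0\le m_j-m_{j-1}\le\mathbb E(g\cdot(z_0-z_j))_+\le\delta$. Each $V_j$ is $\delta$-Lipschitz in $g$.

On the event in question, $V_{j-1}<g\cdot z_0$ and $V_j>V_{j-1}+r$. Discard the event $g\cdot z_0>r/\delta$, whose probability is at most $e^{-r^2/2\delta^2}$. Then
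$$V_{j-1}<\ell-r/4,\qquad V_j>\ell+r/4$$
for some positive multiple $\ell$ of $r/2$ with $\ell\le r/\delta+3r/4$. There are at most $2/\delta+3/2$ such values.

Fix $\ell$, and let $q$ be the last index with $m_q\le\ell$. This index is deterministic. If $j\le q$, then $V_q\ge V_j>m_q+r/4$. If $j>q$, then $q<n$, so $m_q>\ell-\delta$ and
$$V_q\le V_{j-1}<m_q+\delta-r/4\le m_q-r/8 .$$
In either case $|V_q-m_q|>r/8$. By Gaussian concentration this has probability at most $2e^{-r^2/128\delta^2}$. Summing over $\ell$ proves the lemma. ∎

**Lemma 5.** *In a system of independent standard Gaussian obstacles with optimum $x$ of height $t$, single out one obstacle $g$. Let $z_0$ be a unit vector that depends only on the others. Then*
$$\mathbb P\big(t>0,\ |x-z_0|\le\delta,\ g\cdot z_0\ge t,\ t-g\cdot x>r\big)\le\psi(r,\delta).$$

*Proof.* Condition on the other obstacles and let $U^-$ be their height function. List their jammed states within distance $\delta$ of $z_0$ as $z_1,\dots,z_n$, in order of increasing height.

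On the event, $g$ does not touch $x$. So $x$ is a local minimum of $U^-$ of height $t$, and $x=z_j$ for some $j\ge1$. For $1\le i<j$ we have $U^-(z_i)<t$, whereas $\max\{U^-(z_i),g\cdot z_i\}\ge t$ by optimality. Hence $g\cdot z_i\ge t$. The same holds for $i=0$ by assumption. Lemma 4 applies with $s=t$. ∎

***Counting near contacts —*** From now on $\alpha>2$, so w.h.p. $c\le t_M\le t_{**}$.

**Lemma 6.** *For each $\varepsilon>0$ there is $r>0$ such that w.h.p. at most $(1+\varepsilon)N$ gaps lie in $[0,r]$.*

*Proof.* Take $r<1$ and $n=\lceil(1+\varepsilon)N\rceil$. Choose an $r$-net of the sphere of size at most $(3/r)^N$, and an $r$-net of $[0,t_*]$. W.h.p. $\|G\|\le C\sqrt N$.

If a set $I$ of $n$ obstacles has gaps at most $r$, then the net points $(z,s)$ nearest to $(x_M,t_M)$ satisfy $|G_Iz-s\mathbf 1|\le Cr\sqrt n$. For fixed $I,z,s$ the vector $G_Iz$ is standard Gaussian in $\mathbb R^n$, so this has probability at most $(Cr)^n$. The union bound is
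$$2^M(3/r)^N(1+t_*/r)(Cr)^n ,$$
which tends to zero if $r$ is small enough. ∎

*Proof of Theorem 2(b).* The value of $\mathbb P(\mathcal H)$ follows from Theorem 1(b) and exchangeability. Write $x'=x_{M+1}$, $t'=t_{M+1}$, and $r'_\mu$ for the gaps in the larger system.

On $\mathcal H$ the new obstacle does not touch $x'$, so $x'$ is a local minimum of $U_M$ of height $t'$. Here $t'>0$, since by (2) there are no hidden contacts at negative height. Also $t'>t_M$, which forces $g_{M+1}\cdot x_M\ge t'$.

Given $\varepsilon$, take $r$ from Lemma 6. There are exactly $N$ contacts w.h.p., so exchangeability gives $\mathbb P(0<r'_{M+1}\le r)\le\varepsilon+o(1)$. Lemma 5 with $z_0=x_M$ then yields
$$\mathbb P\big(\mathcal H,\ |x'-x_M|\le\delta\big)\le\varepsilon+\psi(r,\delta)+o(1). \tag{9}$$
Letting $N\to\infty$, then $\delta\to0$, then $\varepsilon\to0$ proves the claim about the distance.

For the contacts, note first that $W=N^{-1}\sum_\mu(r'_\mu)^4$ is bounded in probability. Indeed, on the event $0<t'\le t_*$, the gap of a non-essential obstacle is at most $t_*+|Z|$ with $Z$ standard normal. Lemma 5 with $\delta=2$ bounds by $6e^{-r^2/512}$ the probability that a given obstacle is hidden with gap larger than $r$.

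Take the scalar product of (3), written at $x_M$, with $x'$. Since $t'\ge t_M$,
$$\sum_{\mu\in S_M\setminus S_{M+1}}\lambda_\mu r'_\mu=t'-t_M\,x_M\cdot x'\ge\tfrac12t_M|x'-x_M|^2 .$$
By (3) and (5), w.h.p. $|\lambda|_2\le C/\sqrt N$. Hölder's inequality now gives w.h.p.
$$W\,\frac{|S_M\setminus S_{M+1}|}{N}\ge c\,|x'-x_M|^8 .$$
Together with (9), this proves the claim about the contacts. ∎

*Proof of Theorem 2(c).* Define $a>0$ by $\alpha\Phi(-t_{**})=1+a$, and take $r$ from Lemma 6 with $\varepsilon=a/4$. Among the $k$ new obstacles, let

- $A$ count those with $g_{M+j}\cdot x_M\ge t_{**}$;
- $B$ count those whose gap at $x_{M+k}$ is at most $r$;
- $D$ count those for which the event of Lemma 5 holds in the full system, with $z_0=x_M$.

The variable $A$ is binomial with success probability $(1+a)/\alpha$. Given the unordered family of all $M+k$ obstacles, $B$ is hypergeometric, and w.h.p. its success fraction is at most $(1+a/4)/\alpha+o(1)$. Hoeffding's inequality gives
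$$A\ge\frac{(1+3a/4)k}{\alpha},\qquad B\le\frac{(1+a/2)k}{\alpha},$$
except with probability $2e^{-ck}+o(1)$.

If $0<t_{M+k}\le t_{**}$ and $|x_{M+k}-x_M|\le\delta$, every obstacle counted by $A$ is counted by $B$ or by $D$. Outside the exceptional event this forces $D\ge ak/4\alpha$. Lemma 5 gives $\mathbb ED\le k\psi(r,\delta)$, so by Markov's inequality
$$\limsup_{N\to\infty}\mathbb P\big(|x_{M+k}-x_M|\le\delta\big)\le2e^{-ck}+\frac{4\alpha}{a}\,\psi(r,\delta).$$
Since $a$ and $r$ depend only on $\alpha$, this is the stated bound. ∎

*Proof of Theorem 3(b).* Consider the $m$ points $x_{M+ik}$, $0\le i<m$, and apply Theorem 2(c) to each pair. The probability that some pair is within distance $\delta$ is at most
$$Cm^2\big(e^{-ck}+e^{-c/\delta^2}\big)+o(1).$$
This is less than $\varepsilon/2$ for large $N$ once $k$ and $\delta^{-2}$ are large enough multiples of $\log(m/\varepsilon)$.

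Each of the points has $U_M$-height at most $t_{M+mk}$. By Theorem 2(a), there is $K$ such that $t_{M+mk}\le t_M+K/N$ with probability at least $1-\varepsilon/2$. The first point is $x_M$, so both assertions follow. ∎
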